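\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\newcommand{\Cmax}{C_{\mathrm{sum}}^{\max}}
\newcommand{\Cb}{C_{\mathrm b}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\Mem}{\operatorname{Mem}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\one}{\mathbf 1}
\begin{document}
\title{Local Instability of Treating Interference as Noise Under Maximal Error: An Exact Criterion and a Linear Rate Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qu, Fan, Chen, Wang, and Dong proved that treating interference as noise (TIN) achieves the average-error sum capacity of every finite-alphabet interference channel close to a regular product channel, that is, one whose links are strictly positive and have full row rank. We determine exactly when their theorem can be strengthened to maximal error probability, keeping the encoders deterministic. Near any regular reference, with any fixed number of users, the TIN sum rate remains achievable if and only if the expected information density at each receiver is an additive function of the inputs on the support of the optimal TIN distribution. This fails in every perturbation direction outside a proper linear subspace, and a perturbation of size $\eps$ then costs $\Theta(\eps)$ in sum rate. The converse couples the users' codebooks and bounds the error of the coupling by a rate penalty. For two users with binary alphabets, and for some larger classes, every neighborhood of the reference contains an open set of channels on which our bounds meet. There the maximal-error sum capacity has a single-letter max--min formula and is strictly below the average-error sum capacity.
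\end{abstract}
\begin{IEEEkeywords}
Interference channel, maximal error probability, treating interference as noise, coupling, genie-aided converse, perturbation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{code} for the interference channel may be required to work for most message tuples or for all of them. With one transmitter, expurgation makes the two requirements equivalent. With several, the retained tuples must form a product set, and expurgation can fail. The distinction matters for treating interference as noise (TIN), whose analysis averages over the interfering messages.

Under average error, TIN is sum-rate optimal for Gaussian channels with noisy interference \cite{SKC,AV,MK} and for discrete channels that admit a suitable genie \cite{Farsani}. Qu, Fan, Chen, Wang, and Dong \cite{Qu} recently proved that it is optimal throughout a neighborhood of every regular product channel. Their theorem supplies an upper bound for maximal error as well. It leaves open whether that bound can be reached.

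Much less is known under maximal error. Dueck \cite{Dueck} gave a multiple-access channel whose two capacity regions differ. Cai \cite{Cai} showed that randomized encoders remove the difference for multiple-access channels. With deterministic encoders, the region is unknown in general; see \cite{Kosut}. Zhang \cite{Zhang} recently separated the two sum capacities of the binary adder channel, and Yu \cite{Yu} improved the bound. For the AND--OR interference channel, Sha \cite{Sha} obtains a converse from dependent couplings of the codebooks, building on work of Fang and Huang and of Demin, but leaves the separation open. These examples are deterministic channels, on which a small maximal error forces zero error. That combinatorial constraint is unavailable when all transition probabilities are positive.

Here we show that the theorem of \cite{Qu} fails under maximal error in every neighborhood of every regular reference, and we identify all nearby channels for which it survives. The criterion is that a certain function of the inputs be additive at each receiver. In every direction outside a proper subspace, the loss is linear in the perturbation size. For a natural perturbation of two binary symmetric channels, we bound its slope within a factor that tends to one as either link becomes noiseless. We also find the maximal-error sum capacity exactly on open sets of channels where it is below the average-error value. Such sets lie arbitrarily close to the reference if its optimal inputs have full support and either there are two users with four alphabets of equal size, or the output alphabets are large enough.

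Our main tool is a coupling lemma. Any $K$ codebooks can be coupled so as to approximate prescribed, weakly dependent single-letter laws, with an error \emph{linear} in the total correlation of their noisy observations. A time-varying form of the erasure genie of \cite{Qu} shows that this total correlation costs more rate than the error can return. We use two further ideas from the literature. Noisy observations of good codes are nearly memoryless \cite{SV}, a fact that Polyanskiy and Wu \cite{PW} combined with transportation inequalities to bound interference-channel rates. Our coding argument follows the approach of Ahlswede \cite{Ahl} and Csisz\'ar and K\"orner \cite{CK} to arbitrarily varying channels.

Section~\ref{sec:model} gives the definitions and results, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} discusses what remains open. The coupling lemma is proved in the Appendix.

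\emph{Notation:} Alphabets are finite and logarithms are natural. Relative entropy is $D$, and $D(\cdot\|\cdot\mid X)$ is its conditional version averaged over $X$. Distributions are row vectors, so $pA$ is the output of a channel $A$ with input $p$. The subscript $-i$ collects all users except $i$, and $p_{-i}=\prod_{j\ne i}p_j$. For random sequences, put
\[
 \TC(Z^N)=\sum_tH(Z_t)-H(Z^N),\qquad
 \Mem(Z^N\mid X^N)=\sum_tH(Z_t\mid X_t)-H(Z^N\mid X^N).
\]
The first is the total correlation. The second measures the distance of $P_{Z^N|X^N}$ from a memoryless channel.

\section{Problem Definition and Main Results}\label{sec:model}
\subsection{Channel Model and Coupled Sum Rates}
Fix $K\ge2$. A memoryless interference channel $W$ has inputs $x=(x_1,\ldots,x_K)\in\prod_i\X_i$ and receiver marginals $W_i(y\mid x)$, $y\in\Y_i$. We identify $W$ with these marginals. A length-$N$ code has a deterministic encoder $\mathcal M_i\to\X_i^N$ and a decoder $\Y_i^N\to\mathcal M_i$ for each user. Its maximal error probability is
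\[
 e_{\max}=\max_i\max_{m_1,\ldots,m_K}
 \Pr\{\widehat M_i\ne m_i\mid m_1,\ldots,m_K\text{ sent}\}.
\]
Let $\Cmax(W)$ be the supremum of the sum rates achievable with $e_{\max}\to0$. Let $\Csum(W)$ be the corresponding quantity for the error averaged over independent uniform messages. We study the loss
\[
 G(W)=\Csum(W)-\Cmax(W)\ge0.
\]

For a tuple $p=(p_1,\ldots,p_K)$ of input distributions, let $P_p=\prod_jp_j$, and let $\Pi_\infty(p)$ be the set of joint laws with marginals $p_1,\ldots,p_K$. For $0\le\lambda<\infty$, put
\[
 \Pi_\lambda(p)=\{Q\in\Pi_\infty(p):|Q(x)-P_p(x)|\le\lambda P_p(x)\text{ for all }x\}.
\]
Write $I_i(Q)$ for $I(X_i;Y_i)$ under $Q(x)W_i(y\mid x)$. For $0\le\lambda\le\infty$, define
\begin{equation}\label{eq:Phi}
 F_W^\lambda(p)=\sum_{i=1}^K\min_{Q\in\Pi_\lambda(p)}I_i(Q),
 \qquad \Phi_\lambda(W)=\sup_pF_W^\lambda(p).
\end{equation}
Then $F_W:=F_W^0$ is the TIN objective. At the other extreme, $F_W^\infty$ treats the interferers as a jammer that knows the intended codeword. Its supremum is attained, since $\Pi_\infty(p)$ varies continuously with $p$.

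\subsection{Regular Product Channels and the Interaction Term}
Following \cite{Qu}, a product channel $V=\prod_iV_i(y_i\mid x_i)$ with $n_i=|\X_i|\ge2$ is \emph{regular} if every $V_i$ is strictly positive and has rank $n_i$. Let $\alpha$ be the smallest entry of these matrices, $\sigma\in(0,1]$ their smallest row singular value, and $n=\max_in_i$. Distance from the reference is measured by
\[
 d(W,V)=\max_{i,x}\tfrac12\|W_i(\cdot\mid x)-V_i(\cdot\mid x_i)\|_1.
\]
By \cite[Thm.~1]{Qu}, if $d(W,V)$ is small enough, then $F_W$ has a unique maximizer $p^*=p^*(W)$ and
\begin{equation}\label{eq:Qu}
 \Csum(W)=\Phi_0(W)=F_W(p^*).
\end{equation}
We write $p^\circ=p^*(V)$ for the capacity-achieving inputs of the reference links.

For $Q\in\Pi_\infty(p)$, define the averaged channel, its information density, and the expected information density by
\begin{gather*}
 A_i^Q(y\mid x_i)=\sum_{x_{-i}}Q(x_{-i}\mid x_i)W_i(y\mid x),\qquad
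 \imath_i^Q(x_i,y)=\ln\frac{A_i^Q(y\mid x_i)}{(p_iA_i^Q)(y)},\\
 f_i^Q(x)=\sum_yW_i(y\mid x)\,\imath_i^Q(x_i,y).
\end{gather*}
We take $Q(\cdot\mid x_i)=p_{-i}$ when $p_i(x_i)=0$, and use the superscript $p$ when $Q=P_p$.

Call a function of $x$ \emph{additive} if it has the form $\sum_jg_j(x_j)$. Let $\E_p[f\mid x_j]$ be the average of $f$ over $p_{-j}$, and put
\[
 J_pf=f-\sum_j\E_p[f\mid x_j]+(K-1)\E_pf.
\]
The operator $J_p$ annihilates additive functions and is self-adjoint in $L^2(P_p)$. It satisfies $\E_p[J_pf\mid x_j]=0$ and $\|J_pf\|_\infty\le2K\|f\|_\infty$. The \emph{interaction} of $W$ is
\begin{equation}\label{eq:kappa}
 \kappa(W)=\kappa_{p^*},\qquad\text{where}\quad
 \kappa_p=\sum_i\E_p|J_pf_i^p|.
\end{equation}
Thus $\kappa(W)=0$ exactly when every $f_i^{p^*}$ is additive on the support of $P_{p^*}$.

\subsection{A Coupling Lemma for Codebooks}
Fix $0<\tau\le1/(4K)$. For a distribution $q$ on an alphabet of size $k$, define the \emph{probe} channel on that alphabet by
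\begin{equation}\label{eq:probe}
 S_q(u\mid x)=\frac1k\bigl[1+\tau(\one\{u=x\}-q(u))\bigr].
\end{equation}
Its output under $q$ is uniform. The channel acts on functions by $(S_qg)(x)=\sum_uS_q(u\mid x)g(u)$. Substitution shows that
\begin{equation}\label{eq:inverse}
 (S_q^{-1}g)(u)=\E_qg+\frac k\tau\bigl(g(u)-\langle g\rangle\bigr),
\end{equation}
where $\langle\cdot\rangle$ denotes the uniform average. A tensor product of at most $K$ such inverses, on alphabets of size at most $n$, preserves constants and enlarges the supremum norm by at most the factor
\[
 \Lambda=(1+2n/\tau)^K.
\]

\begin{lemma}[Coupling with linear error]\label{lem:coupling}
For each $j$, let $X_j^N$ have an arbitrary law $\mu_j$ with coordinate marginals $p_{j,t}$, and put $p^{(t)}=(p_{j,t})_{j=1}^K$. Let $U_j^N$ and $T_j^N$ be conditionally independent observations of $X_j^N$ through $\prod_tS_{p_{j,t}}$. Set
\[
 \Delta_j=\TC\bigl((U_{j,t},T_{j,t})_{t=1}^N\bigr),\qquad
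 \Delta=\sum_j\Delta_j,\qquad \lambda=\frac1{4\Lambda}.
\]
For any targets $Q_t\in\Pi_\lambda(p^{(t)})$, there is a coupling of $\mu_1,\ldots,\mu_K$ whose time-$t$ laws $\widehat Q_t$ satisfy
\begin{equation}\label{eq:accuracy}
 \sum_t\|\widehat Q_t-Q_t\|_1\le C_1\Delta,
\end{equation}
where $C_1$ depends only on $K,n,\tau$. Moreover, if the $T_j^N$ are generated from the coupled inputs by independent probes, then
\begin{equation}\label{eq:memory}
 \Mem(T_{-i}^N\mid X_i^N)\le4\Delta\qquad\text{for every }i.
\end{equation}
\end{lemma}

The linearity in \eqref{eq:accuracy} is what makes an exact converse possible. An error of order $\sqrt{N\Delta}$, as Pinsker's inequality would suggest, cannot be absorbed by a penalty of order $\Delta$.

\subsection{Maximal-Error Sum Capacity}
In the next three theorems, $V$ is any regular $K$-user product channel. The positive constants $\eps_0,\lambda,c,C$ depend only on $V$.

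\begin{theorem}[Coupling bounds]\label{thm:bounds}
There exist $\eps_0,\lambda>0$ such that $d(W,V)\le\eps_0$ implies
\begin{equation}\label{eq:bounds}
 \Phi_\infty(W)\le\Cmax(W)\le\Phi_\lambda(W).
\end{equation}
The upper bound applies to the sum rate of every code sequence with $\limsup e_{\max}<1$.
\end{theorem}

\begin{theorem}[Criterion and size of the loss]\label{thm:loss}
Let $0<\eps=d(W,V)\le\eps_0$.
\begin{enumerate}
\item[(a)] $G(W)=0$ if and only if $\kappa(W)=0$. Furthermore,
\begin{equation}\label{eq:loss}
 c\min\{\kappa(W),\kappa(W)^2/\eps^2\}\le G(W)\le C\eps.
\end{equation}
\item[(b)] If every $p_i^\circ$ has full support, then
\[
 c\,[\Phi_0(W)-\Phi_\infty(W)]\le G(W)\le\Phi_0(W)-\Phi_\infty(W).
\]
\end{enumerate}
\end{theorem}

A \emph{direction} is a tuple $H=(H_i(y\mid x))_i$ with zero row sums. Write $V+\eps H$ for the channel with marginals $V_i+\eps H_i$.

\begin{corollary}[Generic linear loss]\label{cor:generic}
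For every regular $V$, there is a proper linear subspace of directions such that every $H$ outside it satisfies $G(V+\eps H)=\Theta(\eps)$ as $\eps\downarrow0$.
\end{corollary}

The bounds in \eqref{eq:bounds} meet when the worst couplings are close to independent.

\begin{theorem}[Exact sum capacity on open sets]\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $d(W^0,V)<\eps_0$, that $p^*=p^*(W^0)$ has full support, and that for $W^0$ each $I_i$ has $P_{p^*}$ as its only minimizer on $\Pi_\infty(p^*)$. Then every $W$ in a neighborhood of $W^0$ satisfies
\begin{equation}\label{eq:exact}
 \Cmax(W)=\max_p\sum_{i=1}^K\min_{Q\in\Pi_\infty(p)}I_i(Q).
\end{equation}
\item[(b)] Suppose that every $p_i^\circ$ has full support, and that either (i) $K=2$ and all four alphabets have the same size, or (ii) $|\Y_i|\ge2\prod_{j\ne i}n_j$ for all $i$. Then every neighborhood of $V$ contains a nonempty open set of channels on which \eqref{eq:exact} holds and $\Cmax<\Csum$.
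\end{enumerate}
\end{theorem}

Part (b) covers every regular two-user reference with binary inputs and outputs.

For binary symmetric links, the loss has explicit bounds. Let $\Cb(\rho)$ be the capacity of the binary symmetric channel with bias $\rho$, that is, with crossover probability $(1-\rho)/2$. It is convex, with derivative $\artanh\rho$.

\begin{theorem}[Binary symmetric links]\label{thm:bsc}
Let $K=2$, let all alphabets be $\{-1,1\}$, fix $0<\rho_1\le\rho_2<1$, and put
\[
 W_i^\eps(y\mid x)=\tfrac12\bigl[1+y(\rho_ix_i+2\eps x_{3-i})\bigr],
 \qquad s=2(\artanh\rho_1+\artanh\rho_2).
\]
For small $\eps$, $\Csum(W^\eps)=\Cb(\rho_1)+\Cb(\rho_2)$. As $\eps\downarrow0$,
\[
 (\rho_1\rho_2-o(1))\,s\eps\le G(W^\eps)\le\rho_1s\eps.
\]
\end{theorem}

This interference costs nothing under average error. If both crossover probabilities are $0.01$, it costs between $8.82\eps$ and $9.01\eps$ nats under maximal error, for all small $\eps$.

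\section{Proof of the Main Results}\label{sec:proof}
We first collect single-letter estimates and prove the two bounds of Theorem~\ref{thm:bounds}. We then compare these bounds with the TIN rate and with each other. The binary symmetric example comes last. Throughout, $d(W,V)\le\eps\le\eps_0$, and we decrease $\eps_0$ finitely many times.

\subsection{Information-Density and Total-Correlation Estimates}\label{sub:estimates}
Assume $\eps\le\alpha/2$ and $\sqrt{2n}\,\eps\le\sigma/2$, and put $L=\ln(2/\alpha)$. Each row of $A=A_i^Q$ is within total variation $\eps$ of the corresponding row of $V_i$. Its entries are therefore at least $\alpha/2$, so $|\imath_i^Q|\le L$. A zero-sum vector satisfies $\|v\|_2^2\le\|v\|_1^2/2$, so the Frobenius norm of $A-V_i$ is at most $\sqrt{2n}\,\eps$. Pinsker's inequality now gives
\begin{equation}\label{eq:separation}
 D(qA\|q'A)\ge\|(q-q')A\|_2^2\ge\frac{\sigma^2}4\|q-q'\|_2^2.
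\end{equation}
In the same way, distinct rows of $V_i$ have divergence at least $2\sigma^2$. Hence, for small $\eps_0$,
\begin{equation}\label{eq:drift}
 \sum_yW_i(y\mid x)\bigl[\imath_i^Q(x_i,y)-\imath_i^Q(x_i',y)\bigr]\ge\sigma^2
 \qquad(x_i'\ne x_i).
\end{equation}

Let $Q,Q'\in\Pi_\infty(p)$. The difference $I_i(Q)-\E_Qf_i^{Q'}$ is the conditional divergence between the two posteriors of $X_i$ given $Y_i$. It is at most the divergence between the two joint laws of $(X_i,Y_i)$. Bounding that divergence by $\chi^2$ yields
\begin{equation}\label{eq:tangent}
 0\le I_i(Q)-\E_Qf_i^{Q'}\le\frac2\alpha\max_{x_i}
 \|A_i^Q(\cdot\mid x_i)-A_i^{Q'}(\cdot\mid x_i)\|_1^2.
\end{equation}
Thus $I_i$ is convex on $\Pi_\infty(p)$, with gradient $f_i^{Q'}$ at $Q'$. Up to a function of $x_i$ alone, this gradient equals
\begin{equation}\label{eq:smallpart}
 \sum_y[W_i(y\mid x)-V_i(y\mid x_i)]\,\imath_i^{Q'}(x_i,y),
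\end{equation}
whose absolute value is at most $2\eps L$. Consequently,
\begin{equation}\label{eq:lipschitz}
 |I_i(Q)-I_i(Q')|\le2\eps L\|Q-Q'\|_1.
\end{equation}
If $Q\in\Pi_u(p)$, then corresponding rows of $A_i^Q$ and $A_i^p$ differ by at most $2u\eps$ in $\ell_1$, because the reference row cancels. Hence
\begin{equation}\label{eq:quadratic}
 I_i(Q)\le\E_Qf_i^p+8u^2\eps^2/\alpha\qquad(Q\in\Pi_u(p)).
\end{equation}

The function $F_W(p)$ is smooth in $(W,p)$, including at boundary inputs, since all output probabilities are bounded below. At $W=V$, its second derivative along a tuple $\delta$ of zero-sum vectors is
$-\sum_{j,y}(\delta_jV_j)(y)^2/(p_jV_j)(y)\le-\sigma^2\|\delta\|_2^2$.
For small $\eps_0$, it remains at most $-\sigma^2\|\delta\|_2^2/2$. Therefore $F_W$ is strictly concave, $p^*(W)$ is continuous in $W$, and
\begin{equation}\label{eq:concave}
 F_W(p)\le\Phi_0(W)-\frac{\sigma^2}4\|p-p^*\|_2^2.
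\end{equation}
The first derivative of $F_W$ along $\delta$ is
\begin{equation}\label{eq:gradient}
 \sum_j\sum_{x_j}\delta_j(x_j)\,\E_p\Bigl[\sum_if_i^p\Bigm|x_j\Bigr].
\end{equation}

We also need three facts about sequences. The first two are from the appendix of \cite{Qu}; we recall why they hold.
\begin{enumerate}
\item[(T1)] Suppose $D(qB_t\|q'B_t)\ge D(qB_t'\|q'B_t')$ for all $t,q,q'$. Then, for any input law, the output of $\prod_tB_t$ has at least the total correlation of the output of $\prod_tB_t'$. Indeed, replacing $B_t'$ by $B_t$ at one coordinate cannot decrease the mutual information between that output and the other outputs.
\item[(T2)] If each coordinate of $Z^N$ is independently retained with probability $\eta$ and otherwise erased, the total correlation becomes at most $\eta\TC(Z^N)$. This follows from the chain-rule bound $\E H(Z_{\mathcal S})\ge\eta H(Z^N)$ for the retained set $\mathcal S$.
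\item[(T3)] Coordinatewise processing cannot increase $\TC$. It cannot increase $\Mem(Z^N\mid X^N)$ either, even when the processing of $Z_t$ depends on $X_t$. Both statements follow from data processing, since $\TC$ is the least divergence from a product law and
\begin{equation}\label{eq:memvar}
 \Mem(Z^N\mid X^N)=\min_{\Omega_1,\ldots,\Omega_N}
 D\Bigl(P_{Z^N|X^N}\Big\|\prod_t\Omega_t(\cdot\mid X_t)\Bigm|X^N\Bigr).
\end{equation}
\end{enumerate}

\subsection{Erasure Genie and the Converse}\label{sub:converse}
Set $\tau=\sigma/(16K\sqrt n)$, and take $\Lambda,\lambda,C_1$ as in Lemma~\ref{lem:coupling}. Assume
\begin{equation}\label{eq:epsconditions}
 \eps\le\frac\alpha{3\Lambda},\qquad 2\eps LC_1\le1.
\end{equation}
Given a code, let $\mu_j$ be the law of user $j$'s codeword under a uniform message. These laws determine $p^{(t)}$ and $\Delta_j$.

Each receiver is analyzed under its own coupling. Fix $i$, let $Q_t$ minimize $I_i$ on $\Pi_\lambda(p^{(t)})$, and couple the codewords by Lemma~\ref{lem:coupling}. Then draw each message $M_j$ independently from its conditional law given $X_j^N$. The messages are dependent, but each is uniform, and $M_i-X_i^N-Y_i^N$ is a Markov chain.

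\subsubsection{Reliability under the coupling}
Suppose $e_{\max}\le1-\delta$ for a fixed $\delta>0$. We use the blowing-up lemma \cite{AGK,Marton}: if a set has probability at least $\delta$ under a product law on $\Y_i^N$, then its Hamming neighborhood of radius $N^{2/3}$ has probability $1-o(1)$, uniformly in the set and the law.

List the messages whose decoding sets lie within distance $N^{2/3}$ of $Y_i^N$. The decoding sets are disjoint, so the list has size $e^{o(N)}$. For every message tuple, the list contains the intended message with probability $1-o(1)$. The same is therefore true under the coupling. Fano's inequality for lists gives
\begin{equation}\label{eq:fano}
 (1-o(1))\ln|\mathcal M_i|\le I(X_i^N;Y_i^N)+o(N).
\end{equation}

\subsubsection{The genie}
We use the erasure genie of \cite{Qu}, centered at each time on the actual input law. Put $B_t=A_i^{\widehat Q_t}$, and augment $Y_{i,t}$ by a bit to form $Z_t$, with transition probabilities
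\[
 \widetilde W_t(0,y\mid x)=\tfrac12B_t(y\mid x_i),\qquad
 \widetilde W_t(1,y\mid x)=W_i(y\mid x)-\tfrac12B_t(y\mid x_i).
\]
These are nonnegative by \eqref{eq:epsconditions}. Both average to $B_t(y\mid x_i)/2$ under $\widehat Q_t(\cdot\mid x_i)$. Hence $I(X_{i,t};Z_t)=I_i(\widehat Q_t)$, and
\begin{equation}\label{eq:block}
 I(X_i^N;Y_i^N)\le I(X_i^N;Z^N)
 =\sum_tI_i(\widehat Q_t)+\Mem(Z^N\mid X_i^N)-\TC(Z^N).
\end{equation}

\subsubsection{The memory term}
Apply $\bigotimes_{j\ne i}S_{p_{j,t}}^{-1}$ to $\widetilde W_t(z\mid x_i,\cdot)$. Since constants are preserved, the resulting rows sum to one, and the entries with bit $0$ are unchanged. Write the other entries of $\widetilde W_t$ as $(V_i-B_t/2)+(W_i-V_i)$. Their images are at least $\alpha/2-\eps/2-\Lambda\eps\ge0$.

We have thus obtained a channel that generates $Z_t$ from $(X_{i,t},T_{-i,t})$, with the correct law given all the inputs. By (T3) and \eqref{eq:memory},
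\begin{equation}\label{eq:memZ}
 \Mem(Z^N\mid X_i^N)\le4\Delta.
\end{equation}

\subsubsection{The total-correlation penalty}
Keep $Y_{i,t}$ when the genie bit is $0$, and erase it otherwise. Then erase the result again, independently, with retention probability $1/(5K)$. Call the final output $E_t$. By (T2) and (T3), $\TC(E^N)\le\TC(Z^N)/(5K)$.

The sequence $E^N$ is the output of a memoryless channel whose only input is $X_i^N$. By \eqref{eq:separation}, two input laws $q,q'$ produce, at any one time, output divergence at least
\begin{equation}\label{eq:Elower}
 \frac1{10K}D(qB_t\|q'B_t)\ge\frac{\sigma^2}{40K}\|q-q'\|_2^2.
\end{equation}
The channel from $X_{i,t}$ to $(U_{i,t},T_{i,t})$ has densities in $[(1-\tau)^2,(1+\tau)^2]$ relative to the uniform law. Since $\tau\le1/8$, the $\chi^2$ bound shows that its output divergence is at most
\[
 \frac{(2\tau+\tau^2)^2}{(1-\tau)^2}\|q-q'\|_1^2
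 \le6n\tau^2\|q-q'\|_2^2=\frac{3\sigma^2}{128K^2}\|q-q'\|_2^2.
\]
This does not exceed the right side of \eqref{eq:Elower}. Thus (T1) gives $\Delta_i\le\TC(E^N)$, and
\begin{equation}\label{eq:penalty}
 \TC(Z^N)\ge5K\Delta_i.
\end{equation}

\subsubsection{Summation over receivers}
By \eqref{eq:accuracy}, \eqref{eq:lipschitz}, and \eqref{eq:epsconditions}, replacing $\widehat Q_t$ by $Q_t$ in \eqref{eq:block} costs at most $\Delta$ in total. Together with \eqref{eq:memZ} and \eqref{eq:penalty}, this gives
\[
 I(X_i^N;Y_i^N)\le\sum_t\min_{Q\in\Pi_\lambda(p^{(t)})}I_i(Q)+5\Delta-5K\Delta_i.
\]
The numbers $\Delta_j$ do not depend on the coupling, so the last two terms cancel on summing over $i$. The sum is at most $\sum_tF_W^\lambda(p^{(t)})\le N\Phi_\lambda(W)$. With \eqref{eq:fano}, this proves the upper bound of Theorem~\ref{thm:bounds}.

\subsection{Achievability}\label{sub:achieve}
The following form of the coding statement will also serve for Theorem~\ref{thm:bsc}.

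\begin{lemma}\label{lem:code}
Let $\mathcal Q\subseteq\Pi_\infty(p)$ be nonempty, closed, and convex, and let $0<R<I^*:=\min_{Q\in\mathcal Q}I_i(Q)$. Fix $N$-types that converge to $p_i$ and vanish outside its support. There are $\zeta>0$ and codes for user $i$, with $\lceil e^{NR}\rceil$ codewords of these types, whose error probability tends to zero uniformly over all messages and interfering sequences for which the joint type of the $K$ inputs is within $\ell_1$ distance $\zeta$ of $\mathcal Q$.
\end{lemma}
\begin{proof}
Let $Q^*$ attain $I^*$, and put $\delta=(I^*-R)/3$. The decoder maximizes the score $\imath(w,y^N)=\sum_t\imath_i^{Q^*}(w_t,y_t)$ over codewords $w$; ties count as errors. First-order optimality gives $\E_Qf_i^{Q^*}\ge I^*$ for all $Q\in\mathcal Q$. For small $\zeta$, the transmitted word therefore has expected score at least $N(I^*-\delta/2)$. By Chebyshev's inequality, its score exceeds $N(I^*-\delta)$ with probability $1-O(1/N)$, uniformly.

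Draw $2\lceil e^{NR}\rceil$ words independently and uniformly from the type class. Fix a message, condition on its word $x_i^N$, and fix any $x_{-i}^N$. For a competing word $w$, define
\[
 g(w)=\one\{d_{\mathrm H}(w,x_i^N)\ge\sqrt N\}\,
 \Pr\bigl\{\imath(w,Y_i^N)\ge\max\{\imath(x_i^N,Y_i^N),N(I^*-\delta)\}\bigr\},
\]
where $d_{\mathrm H}$ is Hamming distance and the probability is over the channel.

By \eqref{eq:drift} and Hoeffding's inequality on the differing positions, $g\le\beta_N:=e^{-c\sqrt N}$ for a fixed $c>0$. Also, $\sum_ap_i(a)e^{\imath_i^{Q^*}(a,y)}=1$ for every $y$, and the type class has probability $e^{-o(N)}$ under $p_i^{\otimes N}$. Markov's inequality gives $\E g\le e^{-N(I^*-\delta)+o(N)}$.

The sum $\Sigma$ of $g$ over the competitors thus has independent terms in $[0,\beta_N]$ and mean at most $e^{-N\delta}$. Using $e^z\le1+2z$ on $[0,1]$, we obtain
\[
 \Pr\{\Sigma\ge1/N\}\le\exp\bigl[-(1/N-2e^{-N\delta})/\beta_N\bigr].
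\]
This decays faster than every exponential. With probability tending to one, $\Sigma<1/N$ holds simultaneously for all messages and all $x_{-i}^N$.

Finally, $R<H(p_i)$, so the expected fraction of words that have another word within distance $\sqrt N$ tends to zero. Choose a codebook for which all the bounds on $\Sigma$ hold and this fraction is at most one half. Keep $\lceil e^{NR}\rceil$ words without such a neighbor. The resulting error probability is $O(1/N)$, uniformly as required.
\end{proof}

Apply the lemma to every user with $\mathcal Q=\Pi_\infty(p)$. A user with $I^*=0$ receives a single word of the prescribed type. The marginals of every joint type of codewords converge to $p$. By compactness, these joint types are all within $\zeta$ of $\Pi_\infty(p)$ for large $N$. Thus $\Cmax(W)\ge F_W^\infty(p)$, and Theorem~\ref{thm:bounds} is proved.

\subsection{Size of the Loss}\label{sub:loss}
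\begin{proof}[Proof of Theorem~\ref{thm:loss}]
By \eqref{eq:Qu}, \eqref{eq:bounds}, and \eqref{eq:lipschitz},
\begin{equation}\label{eq:upperloss}
 G(W)\le\Phi_0-\Phi_\infty\le F_W(p^*)-F_W^\infty(p^*)\le4KL\eps.
\end{equation}
Suppose $\kappa(W)=0$. Every $Q\in\Pi_\infty(p^*)$ is supported where $P_{p^*}>0$, and $f_i^{p^*}$ is additive there. Hence \eqref{eq:tangent} gives $I_i(Q)\ge\E_Qf_i^{p^*}=I_i(P_{p^*})$. It follows that $F_W^\infty(p^*)=F_W(p^*)$ and $G(W)=0$.

For the lower bound, take any $p$ and $0\le u\le\lambda$, and set
\[
 Q_i=P_p\cdot\Bigl(1-\frac u{2K}J_p\operatorname{sgn}(J_pf_i^p)\Bigr).
\]
The properties of $J_p$ give $Q_i\in\Pi_u(p)$ and
$\E_{Q_i}f_i^p=I_i(P_p)-\frac u{2K}\E_p|J_pf_i^p|$.
By \eqref{eq:quadratic},
\[
 F_W^\lambda(p)\le F_W(p)-\frac{u\kappa_p}{2K}+\frac{8Ku^2\eps^2}\alpha.
\]
In computing $J_pf_i^p$, we may replace $f_i^p$ by \eqref{eq:smallpart}. That expression is $O(\eps)$ and has Lipschitz constant $O(\eps)$ in $p$. Hence $|\kappa_p-\kappa(W)|\le C_2\eps\|p-p^*\|_2$. Insert this estimate and \eqref{eq:concave}, and maximize the resulting quadratic in $\|p-p^*\|_2$. We obtain
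\[
 G(W)\ge\Phi_0-\Phi_\lambda\ge\frac{u\kappa(W)}{2K}-C_3u^2\eps^2,
\]
where $C_2,C_3$ depend only on $V$. The choice $u=\min\{\lambda,\kappa(W)/(4KC_3\eps^2)\}$ proves \eqref{eq:loss} and completes part (a).

For part (b), choose a neighborhood $\mathcal N$ of $p^\circ$ on which all entries of $P_p$ are at least some $\beta>0$. If $p\in\mathcal N$ and $Q\in\Pi_\infty(p)$, then $(1-\lambda\beta)P_p+\lambda\beta Q\in\Pi_\lambda(p)$. Convexity of $I_i$ gives
\[
 F_W^\lambda(p)\le(1-\lambda\beta)\Phi_0+\lambda\beta\Phi_\infty.
\]
For $p\notin\mathcal N$ and small $\eps_0$, \eqref{eq:concave} and \eqref{eq:upperloss} give $F_W^\lambda(p)\le F_W(p)\le\Phi_\infty$, so the same bound holds. Therefore $G(W)\ge\lambda\beta(\Phi_0-\Phi_\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Let $\imath_i^\circ$ be the information density of $V_i$ at $p_i^\circ$. By \eqref{eq:smallpart} and continuity of $p^*$,
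\[
 \lim_{\eps\downarrow0}\frac{\kappa(V+\eps H)}\eps
 =\sum_i\E_{p^\circ}\Bigl|J_{p^\circ}\sum_yH_i(y\mid x)\imath_i^\circ(x_i,y)\Bigr|.
\]
The right side is a seminorm in $H$. Outside its kernel, \eqref{eq:loss} gives $G=\Theta(\eps)$. It remains to show that the kernel is proper.

Each $V_i$ has positive capacity, so $p_i^\circ$ has at least two support points. For each such point $a$, the divergence $D(V_i(\cdot\mid a)\|p_i^\circ V_i)$ equals the capacity, so $\imath_i^\circ(a,\cdot)$ is not constant. Choose zero-sum vectors $w_a$ with $\sum_yw_a(y)\imath_1^\circ(a,y)=1$ for $a$ in the support of $p_1^\circ$, and put $w_a=0$ otherwise. With $p=p^\circ$ and support points $a_1,a_2$ of $p_1,p_2$, let
\begin{equation}\label{eq:direction}
 \varphi(x)=\prod_{j=1}^2\bigl(\one\{x_j=a_j\}-p_j(a_j)\bigr),\qquad
 H_1(y\mid x)=\varphi(x)w_{x_1}(y),\qquad H_i=0\quad(i>1).
\end{equation}
Since $J_p\varphi=\varphi$, the seminorm of this direction is $\E_p|\varphi|>0$.
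\end{proof}

\subsection{Open Sets on Which the Bounds Meet}\label{sub:exact}
\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
First suppose that $W^k\to W^0$ and $q^k\to p^*$, and let $Q^k$ minimize $I_i$ on $\Pi_\infty(q^k)$ for the channel $W^k$. Comparison with $P_{q^k}$ shows that every limit point $Q\in\Pi_\infty(p^*)$ satisfies $I_i(Q)\le I_i(P_{p^*})$ for $W^0$. Hence $Q^k\to P_{p^*}$. As $P_{p^*}$ is strictly positive, $Q^k\in\Pi_\lambda(q^k)$ eventually. Thus, for large $k$,
\begin{equation}\label{eq:agree}
 F_{W^k}^\lambda(q^k)=F_{W^k}^\infty(q^k),\qquad\text{and both tend to }\Phi_0(W^0).
\end{equation}

If the assertion were false, there would be $W^k\to W^0$ and $p^k$ with $F_{W^k}^\lambda(p^k)>\Phi_\infty(W^k)$. Then $F_{W^k}(p^k)>F_{W^k}^\infty(p^*)$, and the latter tends to $\Phi_0(W^0)$ by \eqref{eq:agree}. Uniqueness of the TIN maximizer forces $p^k\to p^*$. Now \eqref{eq:agree} with $q^k=p^k$ is a contradiction.
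\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
We construct a channel $W^0$ satisfying part (a), and then perturb it to make $\kappa$ positive. Put $N_i=\prod_{j\ne i}n_j$.

\emph{Output subspaces:} For each $i$ and $a\in\X_i$, we choose an $(N_i-1)$-dimensional space $\mathcal U_{i,a}$ of zero-sum vectors on $\Y_i$, not orthogonal to $\imath_i^\circ(a,\cdot)$, such that
\begin{equation}\label{eq:transverse}
 \bigl(V_i(y\mid a)\xi(y)\bigr)_y\in\mathcal U_{i,a}\ \text{ for all }a
 \quad\Longrightarrow\quad\xi=0.
\end{equation}
Nonorthogonality is possible because $\imath_i^\circ(a,\cdot)$ is not constant. In case (i), take all zero-sum vectors. The premise of \eqref{eq:transverse} then says $V_i\xi=0$, and $V_i$ is invertible. In case (ii), the condition for one symbol confines $\xi$ to a space of dimension $N_i-1$. Since $2(N_i-1)\le|\Y_i|-1$, a generic choice of the subspace for a second symbol forces $\xi=0$.

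\emph{The channel $W^0$:} Fix nonconstant functions $g_j$ on $\X_j$, and put $\gamma_i(x_{-i})=\sum_{j\ne i}g_j(x_j)$. For small $\delta>0$, let $p_j$ maximize the mutual information across $V_j$ plus $(K-1)\delta\,\E_{p_j}g_j$. As $\delta\to0$, we have $p\to p^\circ$. Thus $p$ has full support, and stationarity says that
\begin{equation}\label{eq:kkt}
 D(V_j(\cdot\mid a)\|p_jV_j)+(K-1)\delta g_j(a)\quad\text{does not depend on }a.
\end{equation}
Let $\imath_i$ be the information density of $V_i$ at $p_i$. Choose an isomorphism $\Gamma_{i,a}$ from the zero-sum vectors on $\X_{-i}$ onto $\mathcal U_{i,a}$ with
\[
 \sum_y(v\Gamma_{i,a})(y)\,\imath_i(a,y)=\sum_{x_{-i}}v(x_{-i})\gamma_i(x_{-i}).
\]
This is possible because the two spaces have equal dimension and both functionals are nonzero. Since $\imath_i\to\imath_i^\circ$, the isomorphisms can be kept bounded as $\delta\to0$. With $e_{x_{-i}}$ denoting a point mass, define
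\[
 W_i^0(\cdot\mid x)=V_i(\cdot\mid x_i)+\delta\,(e_{x_{-i}}-p_{-i})\Gamma_{i,x_i}.
\]
For small $\delta$ this is a channel, with $d(W^0,V)=O(\delta)$ and $A_i^p=V_i$. Moreover,
\[
 f_i^p(x)=D(V_i(\cdot\mid x_i)\|p_iV_i)+\delta\bigl(\gamma_i(x_{-i})-\E_p\gamma_i\bigr)
\]
is additive. By \eqref{eq:kkt}, $\sum_if_i^p$ is constant. Hence \eqref{eq:gradient} vanishes, and concavity gives $p=p^*(W^0)$.

\emph{Uniqueness of the minimizing coupling:} For $Q\in\Pi_\infty(p)$, additivity and \eqref{eq:tangent} give $I_i(Q)\ge I_i(P_p)$. Equality requires equal posteriors, so $A_i^Q(y\mid a)=V_i(y\mid a)(1+\xi(y))$ for some $\xi$. On the other hand,
\[
 A_i^Q(\cdot\mid a)-V_i(\cdot\mid a)=\delta\,\bigl(Q(\cdot\mid a)-p_{-i}\bigr)\Gamma_{i,a}\in\mathcal U_{i,a}.
\]
By \eqref{eq:transverse}, $\xi=0$, and injectivity of $\Gamma_{i,a}$ gives $Q=P_p$. Part (a) therefore applies to $W^0$.

\emph{A strict loss:} Define $H$ by \eqref{eq:direction}, using the present $p$ and $\imath_1$, and consider $W^0+\eta H$ for small $\eta>0$. The averaged channels at $p$ are unchanged, and $f_1^p$ changes by $\eta\varphi$. Since $\E_p[\varphi\mid x_j]=0$ for all $j$, the input $p$ remains the TIN maximizer. Thus $\kappa(W^0+\eta H)=\eta\,\E_p|\varphi|>0$. By continuity, $\kappa>0$ on a nonempty open subset of the neighborhood given by part (a). Theorem~\ref{thm:loss} gives $G>0$ there.
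\end{proof}

\subsection{Binary Symmetric Links}\label{sub:bsc}
\begin{proof}[Proof of Theorem~\ref{thm:bsc}]
The TIN objective is invariant under negating both inputs. Its unique maximizer is therefore uniform, and \eqref{eq:Qu} gives the stated value of $\Csum$.

\emph{Upper bound on the loss:} A coupling of uniform inputs with $\E X_1X_2=r$ gives receiver $i$ a binary symmetric channel of bias $\rho_i+2\eps r$. Apply Lemma~\ref{lem:code} with $\mathcal Q=\{r\ge-\rho_1\}$, balanced codewords, and rates $R_i<\Cb(\rho_i-2\eps\rho_1)$. We may take $N$ even by ignoring one channel use.

Permute the coordinates of code 2 and its decoder uniformly at random. This preserves the guarantee of the lemma. A given pair of codewords then has empirical correlation below $-\rho_1$ with probability at most $(N+1)e^{-N\Cb(\rho_1)}$. Since $R_1<\Cb(\rho_1)$, some permutation leaves only a vanishing fraction of code 2 in such pairs. Delete those words. Every remaining pair is decoded reliably, and convexity gives
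\[
 G(W^\eps)\le\sum_i[\Cb(\rho_i)-\Cb(\rho_i-2\eps\rho_1)]\le\rho_1s\eps.
\]

\emph{Lower bound on the loss:} For each $\eps$, take a code with sum rate at least $\Cmax(W^\eps)-\eps^2$, with $e_{\max}\le\eps^2$, and with $N\ge\eps^{-2}$. Below, $o(1)$ refers to $\eps\to0$. Consider any coupling of the uniform messages, and put $r=N^{-1}\sum_t\E X_{1,t}X_{2,t}$. Then
\[
 \tfrac1NH(Y_i^N\mid X_1^N,X_2^N)
 =\ln2-\tfrac{1+r}2\Cb(\rho_i+2\eps)-\tfrac{1-r}2\Cb(\rho_i-2\eps).
\]
Fano's inequality and $I(M_i;Y_i^N)\le I(X_1^N,X_2^N;Y_i^N)$ give
\begin{equation}\label{eq:bscfano}
 R_i\le\Cb(\rho_i)+2\eps r\artanh\rho_i-\bigl[\ln2-\tfrac1NH(Y_i^N)\bigr]+O(\eps^2).
\end{equation}
By the first part, the sum rate is at least $\Cb(\rho_1)+\Cb(\rho_2)-O(\eps)$. The nonnegative bracket in \eqref{eq:bscfano} is therefore $O(\eps)$ for each $i$.

Let $\bar Y_j^N$ be the output of the unperturbed link with input $X_j^N$. It can be coupled with $Y_j^N$ so that each coordinate differs with probability $\eps$. Their entropies then differ by at most $N$ times the binary entropy of $\eps$. Hence $\bar Y_j^N$ has divergence $N\,o(1)$ from the uniform law.

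Fix $0<\tau_j<\rho_j$, and choose $\tau'>0$ with $(\tau_j+\tau')/(1+\tau_j\tau')\le\rho_j$ for $j=1,2$. Observe $X_j^N$ through independent binary symmetric channels of biases $\tau_j$ and $\tau'$, obtaining $U_j^N$ and $T_j^N$. This pair channel has the form $a(z)+xb(z)$ with $|b|\le\rho_ja$. It is therefore obtained from $\bar Y_j$ by the channel $a(z)+\bar y\,b(z)/\rho_j$. By data processing, $(U_j^N,T_j^N)$ has divergence $N\,o(1)$ from its law under independent uniform input bits. The chain rule, superadditivity of divergence from a product law, and Pinsker's inequality give
\begin{equation}\label{eq:posterior}
 D(P_{U_j^N}\|\mathrm{uniform})=N\,o(1),\qquad
 \sum_t\E\bigl(\E[X_{j,t}\mid U_j^N]-\tau_jU_{j,t}\bigr)^2=N\,o(1).
\end{equation}

Marton's inequality \cite{Marton} states that a law at divergence $D_0$ from a product law can be coupled to it with an expected fraction of at most $\sqrt{D_0/(2N)}$ differing coordinates. Couple both $U_1^N$ and $-U_2^N$ to one uniform sequence in this way. Then draw each message independently from its posterior given $U_j^N$. By \eqref{eq:posterior}, this coupling has $r=-\tau_1\tau_2+o(1)$. Substitution in \eqref{eq:bscfano} yields $G(W^\eps)\ge(\tau_1\tau_2-o(1))s\eps$. Finally, let $\tau_j\uparrow\rho_j$.
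\end{proof}

\section{Conclusion}\label{sec:conclusion}
The local optimality of TIN proved in \cite{Qu} depends on averaging over messages. With deterministic encoders, and close enough to a regular reference, it extends to maximal error exactly when the interaction \eqref{eq:kappa} vanishes. In a generic direction, the loss is of first order in the interference. On the open sets of Theorem~\ref{thm:exact}, the other users are as harmful to the sum rate as a jammer that knows the intended codeword and uses the same symbol frequencies.

We have not optimized $\lambda$ or $\eps_0$, and we have not determined $\Cmax$ on a whole neighborhood of the reference. The exact slope of the loss remains open even in Theorem~\ref{thm:bsc}. For two equal links with crossover probability $\theta$, its two bounds correspond to relative distances $\theta$ and $2\theta(1-\theta)$ between one codebook and the negative of the other. These are the Gilbert--Varshamov and Elias--Bassalygo distances at the link capacity. This suggests asking how far apart two capacity-achieving codes can be.

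\appendices
\section{Proof of Lemma~\ref{lem:coupling}}
We couple the observations $U_j^N$ sequentially, and then draw the inputs from their posteriors. Write
\[
 \Delta_j=a_j+b_j,\qquad a_j=\TC(U_j^N),\qquad b_j=\Mem(T_j^N\mid U_j^N).
\]
Each $U_{j,t}$ is uniform, so $a_j$ is the divergence of $U_j^N$ from the uniform law. All densities below are relative to uniform laws.

\emph{Single-letter targets:} Let $h_t=Q_t/P_{p^{(t)}}-1$ on the support of $P_{p^{(t)}}$, and let $h_t=0$ elsewhere. Then $|h_t|\le\lambda$, and $\E_{p^{(t)}}[h_t\mid x_j]=0$ for all $j$ and $x_j$. Put
\[
 \psi_t=\Bigl(\bigotimes_jS_{p_{j,t}}^{-1}\Bigr)h_t,
\]
so that $|\psi_t|\le1/4$. By \eqref{eq:inverse}, $\langle S_q^{-1}g\rangle=\E_qg$. Hence the uniform average of $\psi_t$ over $u_{-j}$ is zero for every $j$ and $u_j$. Let $\omega_t$ be the law with density $1+\psi_t$.

The posterior of $X_{j,t}$ given $U_{j,t}$ alone is $\pi_{j,t}(x_j\mid u_j)=n_jp_{j,t}(x_j)S_{p_{j,t}}(u_j\mid x_j)$. Therefore
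\begin{equation}\label{eq:push}
 \Bigl\langle(1+\psi_t)\prod_j\pi_{j,t}(x_j\mid\cdot)\Bigr\rangle
 =P_{p^{(t)}}(x)(1+h_t(x))=Q_t(x).
\end{equation}

\emph{Construction:} Under the original law of $U_j^N$, define the predictive density
\[
 r_{j,t}(u)=n_j\Pr\{U_{j,t}=u\mid U_j^{t-1}\}.
\]
It lies in $[1-\tau,1+\tau]$ and satisfies $\langle r_{j,t}\rangle=1$ and $\E r_{j,t}(u)=1$. Given the past of all $K$ sequences, draw $(U_{1,t},\ldots,U_{K,t})$ with density
\begin{equation}\label{eq:sequential}
 \prod_jr_{j,t}(u_j)+\psi_t(u).
\end{equation}
This is at least $1-K\tau-1/4>0$, and its $j$th marginal is $r_{j,t}$. Thus each $U_j^N$ has its original law.

Next draw the $X_j^N$ independently from their original conditional laws given $U_j^N$, and generate $T_j^N$ from $X_j^N$ by fresh probes. Each triple $(X_j^N,U_j^N,T_j^N)$ has its original law. In particular, we have coupled $\mu_1,\ldots,\mu_K$.

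\emph{Divergence from the memoryless target:} Put $v_{j,t}=\langle(r_{j,t}-1)^2\rangle\le\tau^2$. For $0<r\le1+\tau$, we have $r\ln r-r+1\ge(r-1)^2/(2+2\tau)$. The chain rule and $\tau\le1/8$ give
\begin{equation}\label{eq:v}
 \sum_t\E v_{j,t}\le\tfrac94a_j.
\end{equation}
Let $D_U$ be the divergence of the joint law of $(U_1^N,\ldots,U_K^N)$ from $\prod_t\omega_t$. By the chain rule, the $\chi^2$ bound, and $1+\psi_t\ge3/4$,
\begin{align}
 D_U&\le\frac43\sum_t\E\Bigl\langle\Bigl(\prod_jr_{j,t}-1\Bigr)^2\Bigr\rangle
 =\frac43\sum_t\E\Bigl[\prod_j(1+v_{j,t})-1\Bigr]\nonumber\\
 &\le\frac43e^{K\tau^2}\sum_{j,t}\E v_{j,t}\le4\sum_ja_j.\label{eq:DU}
\end{align}
The last step uses $K\tau^2\le1/32$. Another application of the chain rule gives, for each $i$,
\begin{equation}\label{eq:conditional}
 D\Bigl(P_{U_{-i}^N|U_i^N}\Big\|\prod_t\omega_t(\cdot\mid U_{i,t})\Bigm|U_i^N\Bigr)\le4\sum_ja_j.
\end{equation}

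\emph{Proof of \eqref{eq:memory}:} Given $X_i^N$, the coupled variables can be generated in three stages. First, $U_i^N$ is produced by the probes. Second, $U_{-i}^N$ is produced by $P_{U_{-i}^N|U_i^N}$. Third, the $T_j^N$, $j\ne i$, are produced independently by $P_{T_j^N|U_j^N}$.

Compare this with the memoryless process that has the same first stage, uses $\prod_t\omega_t(\cdot\mid U_{i,t})$ in the second, and uses $\prod_tP_{T_{j,t}|U_{j,t}}$ in the third. By \eqref{eq:conditional}, the conditional divergence between the two processes is at most
\[
 4\sum_ja_j+\sum_{j\ne i}b_j\le4\Delta.
\]
Discarding the $U$ sequences and applying \eqref{eq:memvar} proves \eqref{eq:memory}.

\emph{Proof of \eqref{eq:accuracy}:} Write
\[
 \Pr\{X_{j,t}=\cdot\mid U_j^N\}=\pi_{j,t}(\cdot\mid U_{j,t})+e_{j,t}.
\]
The vector $e_{j,t}$ has zero sum, and $\E[e_{j,t}\mid U_{j,t}]=0$. By \eqref{eq:probe}, the laws of $T_{j,t}$ given $U_j^N$ and given $U_{j,t}$ differ by $(\tau/n_j)e_{j,t}$. Subadditivity of entropy and Pinsker's inequality give
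\begin{equation}\label{eq:e}
 b_j\ge\sum_t\bigl[H(T_{j,t}\mid U_{j,t})-H(T_{j,t}\mid U_j^N)\bigr]
 \ge\frac{\tau^2}{2n^2}\sum_t\E\|e_{j,t}\|_1^2.
\end{equation}
Fix $x$, and expand the product in
\[
 \widehat Q_t(x)=\E\prod_j\bigl[\pi_{j,t}(x_j\mid U_{j,t})+e_{j,t}(x_j)\bigr].
\]
Every factor $\pi$ or $e$ has absolute value at most one. There are three kinds of terms.

By \eqref{eq:push} and \eqref{eq:sequential}, the term with no factor $e$ equals
\[
 Q_t(x)+\Bigl\langle\Bigl(\E\prod_jr_{j,t}-1\Bigr)\prod_j\pi_{j,t}(x_j\mid\cdot)\Bigr\rangle.
\]
Expand $\prod_j[1+(r_{j,t}-1)]$. The linear terms have zero expectation, and each higher term is at most $\sum_j(r_{j,t}-1)^2$ in absolute value. The deviation from $Q_t(x)$ is therefore at most $2^K\sum_j\E v_{j,t}$.

Each term with at least two factors $e$ has absolute value at most $\sum_j\E\|e_{j,t}\|_1^2$.

A term with exactly one factor $e$ has the form $\E[e_{j,t}(x_j)g(U_{-j,t})]$, where $0\le g\le1$. Let $\bar g(U_{j,t})$ be the mean of $g$ under $\omega_t(\cdot\mid U_{j,t})$. Since $\E[e_{j,t}\mid U_{j,t}]=0$, the term equals
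\[
 \E\Bigl[e_{j,t}(x_j)\bigl(\E[g(U_{-j,t})\mid U_j^N]-\bar g(U_{j,t})\bigr)\Bigr].
\]
By Pinsker's inequality, its absolute value is at most
\[
 \E\|e_{j,t}\|_1^2+D\bigl(P_{U_{-j,t}|U_j^N}\big\|\omega_t(\cdot\mid U_{j,t})\bigm|U_j^N\bigr).
\]
Divergence from a product law is superadditive, so these divergences sum over $t$ to at most the left side of \eqref{eq:conditional}.

Now sum all three kinds of terms over $t$ and $x$. By \eqref{eq:v}, \eqref{eq:conditional}, and \eqref{eq:e}, the total error is at most $C_1\Delta$, with $C_1$ depending only on $K,n,\tau$.\hfill$\square$

\end{document}
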